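\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage,parskip,enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\weakto}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{\textbf{A short proof of the uniform central limit theorem\\ for regularized optimal transport via an explicit coupling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
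When only the marginals of the data are observed, tests of moment restrictions can be based on the value of an entropic optimal transport (OT) problem.
\citet{FL} justify such tests by a central limit theorem that holds uniformly over a family of smooth cost functions.
We give a short proof of this theorem under the original smoothness condition.
Subtracting row and column errors from the optimal population density produces a coupling of the empirical marginals, and the inequality $\log z\le z-1$ shows that this coupling is optimal up to second order.
The empirical value is therefore a sum of two sample averages and a uniformly negligible remainder.
The argument never involves the solution of the empirical problem, and it needs neither strong duality, nor uniqueness or stability of potentials, nor the delta method.
\end{abstract}

\section{Introduction}

Economic data often come in separate samples that cannot be linked.
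A moment restriction involving variables from two such samples can be rejected only if it fails under every joint distribution with the observed marginals.
Checking this is an optimal transport (OT) problem, and an entropic penalty makes it fast to solve \citep{Cuturi}.

\citet{FL} build an inference procedure on this observation.
For a moment function $\phi$, a parameter value $\theta\in\Theta$, and a direction $u$ in the unit ball $\B$, they consider
\begin{equation}
c_{\theta,\varepsilon}(u):=\inf_{\pi\in\Pi(\mu,\nu)}\Big\{\E_\pi[u'\phi(X,Y,\theta)]+\varepsilon\KL(\pi\,\|\,\mu\otimes\nu)\Big\},
\label{eq:value}
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings of the marginals $\mu$ and $\nu$.
Their main result, Theorem 6, states that the estimation error of the sample analog of \eqref{eq:value}, scaled by $\sqrt n$, converges to a Gaussian process indexed by $(u,\theta)$.
Their proof studies how the optimal dual potentials move with the marginals.
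It bounds the potentials for all marginals, deduces a Lipschitz property of the value, computes a Gateaux derivative from the Arzel\`a--Ascoli theorem and uniqueness of potentials, and invokes a delta method for measures.

In this paper, we prove the theorem by writing down a nearly optimal empirical coupling.
Let $\xi$ be the density of the optimal population coupling with respect to $\mu\otimes\nu$, and form the matrix $\xi_{ij}=\xi(X_i,Y_j)$.
Its row and column averages are close to one. The matrix
\begin{equation}
q_{ij}=1+\xi_{ij}-\bar\xi_{i\cdot}-\bar\xi_{\cdot j}+\bar\xi_{\cdot\cdot},
\label{eq:within}
\end{equation}
which is one plus the two-way within transformation familiar from panel data, has row and column averages exactly equal to one.

The proof consists of three observations.
First, $\xi$ is smooth and bounded away from zero, so the correction in \eqref{eq:within} is $O_p(n^{-1/2})$ and $q$ is nonnegative with probability approaching one.
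Second, the objective at $q$ exceeds an explicit lower bound by at most a constant times the squared correction.
Third, this lower bound is a sum of two sample averages, up to the negligible term $\bar\xi_{\cdot\cdot}-1$.
Each estimate holds for all $(u,\theta)$ at once, so uniformity requires no separate argument.

\paragraph{Related literature.}
First, several proofs of the central limit theorem (CLT) are available for a \emph{single} cost function.
For the quadratic cost, \citet{MNW} center at the expected empirical value, and \citet{dBGLN} and \citet{GKRS} center at the population value.
\citet{GH} cover all bounded measurable costs by linearizing the empirical potentials.
\citet{GNS} treat general penalties by combining the Efron--Stein inequality with a bias bound and consistency of the potentials.
All of these arguments control the potentials at perturbed marginals, which is the step we remove.
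The only earlier proof of the uniform statement that we know is that of \citet{FL}, who adapt \citet{MNW} and \citet{GKRS}.
We keep one ingredient of this line of work, namely that potentials inherit the smoothness of the cost \citep{Genevay,MNW}, but we need it only at the population marginals.

Second, the closest antecedent of our key inequality is \citet[Proposition 12 in the arXiv version]{RS}.
They bound the same optimality gap by the mean squared row and column errors, without requiring these errors to be small, and use the bound to obtain convergence rates.
Their derivation goes through strong duality for the empirical problem, bounds on the empirical potentials, strong concavity of the normalized dual objective, and a Polyak--{\L}ojasiewicz inequality.
The form of our Proposition \ref{prop:bound} is thus due to them.
Our contribution is its direct proof from \eqref{eq:within} and its use for the uniform CLT.

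Finally, the tools in that proof are known.
Rewriting the objective as a relative entropy goes back to \citet{Csiszar}; \citet{LOW} use this identity at the empirical optimizer to bound the same gap from below.
Formula \eqref{eq:within} is the least-squares projection onto matrices with prescribed row and column sums \citep{Romero,BSW}.
Repairing the marginals of a nearly feasible plan is also the idea behind the rounding step of \citet{AWR} and the shadow coupling of \citet{EN}, where the resulting bounds on the value are of first order.

Section \ref{sec:setup} gives the setting and the two classical facts that we use.
Section \ref{sec:clt} states the theorem and the key inequality, and Section \ref{sec:conclusion} concludes.
Complete proofs are in Appendix \ref{app:proofs}.

\section{Setup and preliminaries}\label{sec:setup}

\subsection{Model and assumptions}

We observe two independent i.i.d.\ samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ with empirical distributions $\hat\mu$ and $\hat\nu$.
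The moment function $\phi$ takes values in $\R^p$, the set $\B$ is the closed unit ball of $\R^p$, and $\varepsilon>0$ is fixed.
The estimator $\hat c_{\theta,\varepsilon}(u)$ is defined by \eqref{eq:value} with $(\hat\mu,\hat\nu)$ in place of $(\mu,\nu)$.

We write $\alpha v=\int v\,d\alpha$ for a signed measure $\alpha$, and $\|\alpha\|_{\F}=\sup_{v\in\F}|\alpha v|$.
The $C^s$ norm of a function is the largest supremum norm of its partial derivatives of orders $0,\dots,s$.\footnote{On a convex set with empty interior, derivatives are taken within the affine hull. This only lowers the dimension, so the condition $s>d/2$ below is preserved.}
Weak convergence and the symbols $o_p$ and $O_p$ refer to outer probability, as in \citet{vdVW}.
The following conditions are those of Theorem 6 in \citet{FL}.

\begin{assumption}\label{a:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\Theta$ is a nonempty compact subset of $\R^k$.
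\item $\mu(\X)=\nu(\Y)=1$ for some compact convex sets $\X,\Y\subset\R^d$.
\item There is an integer $s>d/2$ such that $\{\phi_j(\cdot,\cdot,\theta):1\le j\le p,\ \theta\in\Theta\}$ is a bounded subset of $C^s(\X\times\Y)$.
\end{enumerate}
\end{assumption}

It is convenient to absorb $\varepsilon$ into the cost.
For a bounded Borel function $h$ on $\X\times\Y$ and probability measures $\alpha$ on $\X$ and $\beta$ on $\Y$, put
\[
S_h(\alpha,\beta):=\inf_{\pi\in\Pi(\alpha,\beta)}\big\{\pi h+\KL(\pi\,\|\,\alpha\otimes\beta)\big\}.
\]
For $t=(u,\theta)\in T:=\B\times\Theta$, let $h_t:=u'\phi(\cdot,\cdot,\theta)/\varepsilon$. Then
\[
c_{\theta,\varepsilon}(u)=\varepsilon S_{h_t}(\mu,\nu),\qquad
\hat c_{\theta,\varepsilon}(u)=\varepsilon S_{h_t}(\hat\mu,\hat\nu),
\]
and the family $\{h_t:t\in T\}$ is bounded in $C^s(\X\times\Y)$.

\subsection{Two classical facts}

Apart from the basic rules of weak convergence, we rely on two results, both of which are also inputs to the original proof.
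The first is solvability of the Schr\"odinger system; see \citet{DMG} or \citet[Section 4]{Nutz}.

\begin{fact}[Existence of potentials]\label{f:potentials}
For every bounded Borel function $h$ on $\X\times\Y$, there are bounded Borel functions $f$ on $\X$ and $g$ on $\Y$ such that $\xi(x,y):=e^{f(x)+g(y)-h(x,y)}$ satisfies
\begin{equation}
\int\xi(x,y)\,d\nu(y)=1\ \text{ for all }x\in\X,\qquad
\int\xi(x,y)\,d\mu(x)=1\ \text{ for all }y\in\Y.
\label{eq:system}
\end{equation}
\end{fact}

These equations are often stated almost everywhere. Solving them for $f(x)$ and $g(y)$ on the exceptional null sets makes them hold everywhere.
For each $t\in T$, we fix any solution $(f_t,g_t,\xi_t)$ for the cost $h_t$.
Moving a constant from $g_t$ to $f_t$, we arrange that $\int e^{g_t}\,d\nu=1$.
These functions are nonrandom, and we need no regularity of them in $t$.

The second result is the Donsker property of smooth functions, together with the asymptotic equicontinuity that every Donsker class enjoys \citep[Corollary 2.7.2, Theorem 2.5.6, and Section 2.1.2]{vdVW}.

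\begin{fact}[Smooth functions are Donsker]\label{f:donsker}
Let $\X\subset\R^d$ be compact and convex, $s>d/2$, $K<\infty$, and $\F=\{v\in C^s(\X):\|v\|_{C^s}\le K\}$.
Then $\sqrt n(\hat\mu-\mu)$ converges weakly in $\ell^\infty(\F)$ to a tight centered Gaussian process $\G_\mu$ with covariance $\Cov_\mu(v,w)$.
In particular, $\|\hat\mu-\mu\|_{\F}=O_p(n^{-1/2})$ and, for every sequence $r_n\downarrow0$,
\begin{equation}
\sup\big\{|(\hat\mu-\mu)v|:\ v\in\F,\ \|v\|_\infty\le r_n\big\}=o_p(n^{-1/2}).
\label{eq:equicontinuity}
\end{equation}
The same holds for $\nu$ on $\Y$.
\end{fact}

\section{Uniform central limit theorem}\label{sec:clt}

\subsection{Main result}

Let $Z_n(t):=\sqrt n\,\big(\hat c_{\theta,\varepsilon}(u)-c_{\theta,\varepsilon}(u)\big)$ for $t=(u,\theta)$.

\begin{theorem}[Uniform CLT]\label{thm:clt}
Under Assumption \ref{a:main}, the following statements hold.
\begin{enumerate}[label=(\roman*)]
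\item The estimator is uniformly asymptotically linear:
\[
\sup_{t\in T}\big|Z_n(t)-\varepsilon\sqrt n(\hat\mu-\mu)f_t-\varepsilon\sqrt n(\hat\nu-\nu)g_t\big|=o_p(1).
\]
\item $Z_n\weakto\G_\varepsilon$ in $\ell^\infty(\B\times\Theta)$, where $\G_\varepsilon$ is a tight centered Gaussian process with
\[
\E[\G_\varepsilon(t_1)\G_\varepsilon(t_2)]=\varepsilon^2\Cov_\mu(f_{t_1},f_{t_2})+\varepsilon^2\Cov_\nu(g_{t_1},g_{t_2}).
\]
\item Whenever the processes $Z_n$ take values in $C(\B\times\Theta)$, so does $\G_\varepsilon$ almost surely, and $Z_n\weakto\G_\varepsilon$ in $C(\B\times\Theta)$.
This is the case if $\theta\mapsto\phi(x,y,\theta)$ is continuous for each $(x,y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:clt}.
\end{proof}

\begin{remark}[Relation to the original statement]
\citet{FL} state the convergence in $C(\B\times\Theta)$, which presupposes that $Z_n$ has continuous paths.
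Assumption \ref{a:main} alone does not ensure this.
For instance, if $\mu$ is uniform on $[-1,1]$, $\Theta=[-1,1]$, and $\phi(x,y,\theta)=x\mathbf 1\{\theta>0\}$, then $Z_n(u,\theta)=u\sqrt n\,\bar X\,\mathbf 1\{\theta>0\}$.
Part (iii) gives their conclusion in every case in which it is meaningful, and part (ii) covers the remaining cases.
\end{remark}

\subsection{A nearly optimal coupling}

The theorem rests on a deterministic inequality that requires no smoothness.
Let $(f,g,\xi)$ solve \eqref{eq:system} for a bounded Borel cost $h$, and let $\alpha$ and $\beta$ be arbitrary probability measures on $\X$ and $\Y$.
Define the row, column, and total mass errors of $\xi$ under $\alpha\otimes\beta$ by
\begin{equation}
a(x):=\int\xi(x,y)\,d\beta(y)-1,\qquad
b(y):=\int\xi(x,y)\,d\alpha(x)-1,\qquad
m:=\int\xi\,d(\alpha\otimes\beta)-1.
\label{eq:errors}
\end{equation}
By Fubini's theorem, $m=\alpha a=\beta b$.
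In this notation, the corrected density \eqref{eq:within} is
\begin{equation}
q^*(x,y):=\xi(x,y)-a(x)-b(y)+m.
\label{eq:q}
\end{equation}

\begin{proposition}[Second-order bound]\label{prop:bound}
Suppose that $\xi\ge\kappa>0$ and that, for some $0\le\delta\le\kappa/3$, we have $|a|\le\delta$ $\alpha$-a.e.\ and $|b|\le\delta$ $\beta$-a.e. Then
\[
0\le S_h(\alpha,\beta)-(\alpha f+\beta g-m)\le 9\delta^2/\kappa.
\]
In particular, $S_h(\mu,\nu)=\mu f+\nu g$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:bound}.
\end{proof}

\begin{remark}[A single nonsmooth cost]
For one bounded Borel cost, Proposition \ref{prop:bound} also yields the CLT for the value due to \citet{GH}.
Take $(\alpha,\beta)=(\hat\mu,\hat\nu)$.
Given $X_i$, the error $a(X_i)$ is an average of $n$ independent, bounded, centered variables, and so is $b(Y_j)$ given $Y_j$.
Hoeffding's inequality and a union bound over the $2n$ observations allow $\delta^2=O_p(n^{-1}\log n)$.
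By \eqref{eq:system}, the $n^2$ variables $\xi(X_i,Y_j)-1$ are centered and uncorrelated, so their average $m$ is $O_p(n^{-1})$.
Hence $S_h(\hat\mu,\hat\nu)=\hat\mu f+\hat\nu g+O_p(n^{-1}\log n)$, and the classical CLT applies.
\end{remark}

\subsection{Toy example}

Let $\mu$ and $\nu$ be uniform on $\{-1,1\}$ and let $h(x,y)=-\lambda xy$.
On the four support points, $\xi(x,y)=1+\rho xy$ with $\rho=\tanh\lambda$.
At the empirical marginals, the errors are $a(x)=\rho x\bar Y$, $b(y)=\rho\bar Xy$, and $m=\rho\bar X\bar Y$, so that
\[
q^*(x,y)=1+\rho\,(x-\bar X)(y-\bar Y).
\]
The correction recenters each variable at its sample mean.
The row and column errors are $O_p(n^{-1/2})$ but enter Proposition \ref{prop:bound} only through their squares.
The mass error enters linearly, but it is a product of two sampling errors.

\section{Conclusion}\label{sec:conclusion}

The uniform CLT for the entropic OT value follows from the population potentials, one explicit coupling, and Donsker's theorem for smooth functions.
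The asymptotic distribution of the distance statistic in \citet{FL} is derived from this CLT, so their derivation applies without change.
Our argument uses a positive lower bound on the population density to keep the corrected density nonnegative.
Unbounded costs or vanishing regularization may destroy this bound, and we do not treat these cases.

\appendix

\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:bound}}\label{app:bound}

Only couplings $\pi\in\Pi(\alpha,\beta)$ that have a density $q$ with respect to $\alpha\otimes\beta$ can give a finite objective.
For these, the identity $h(x,y)=f(x)+g(y)-\log\xi(x,y)$ implies
\[
\pi h+\KL(\pi\,\|\,\alpha\otimes\beta)=\alpha f+\beta g+\int q\log\frac q\xi\,d(\alpha\otimes\beta).
\]
From $1-1/z\le\log z\le z-1$ at $z=q/\xi$, we get
\[
q-\xi\ \le\ q\log\frac q\xi\ \le\ q-\xi+\frac{(q-\xi)^2}{\xi},
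\]
which also holds at $q=0$ with $0\log0=0$.
Since $\int(q-\xi)\,d(\alpha\otimes\beta)=-m$, it follows that
\begin{equation}
0\le\pi h+\KL(\pi\,\|\,\alpha\otimes\beta)-(\alpha f+\beta g-m)\le\int\frac{(q-\xi)^2}{\xi}\,d(\alpha\otimes\beta).
\label{eq:sandwich}
\end{equation}
Taking the infimum over $\pi$ in the left inequality proves the lower bound.

For the upper bound, consider $q^*$ in \eqref{eq:q}.
We have $|m|=|\alpha a|\le\delta$, so $|q^*-\xi|\le3\delta\le\kappa$ and therefore $q^*\ge0$, both $(\alpha\otimes\beta)$-a.e.
Moreover,
\[
\int q^*(x,y)\,d\beta(y)=(1+a(x))-a(x)-m+m=1,
\]
and symmetrically $\int q^*(x,y)\,d\alpha(x)=1$.
Thus $q^*$ is the density of a coupling of $\alpha$ and $\beta$, for which the right side of \eqref{eq:sandwich} is at most $9\delta^2/\kappa$.

Finally, at $(\alpha,\beta)=(\mu,\nu)$, the errors $a$, $b$, and $m$ vanish by \eqref{eq:system}, and we may take $\delta=0$. \qed

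\subsection{Proof of Theorem \ref{thm:clt}}\label{app:clt}

By Proposition \ref{prop:smooth} below, there are a constant $\kappa>0$ and closed balls $\F_\X\subset C^s(\X)$ and $\F_\Y\subset C^s(\Y)$, centered at zero, such that for all $t$, $x$, and $y$,
\begin{equation}
\xi_t\ge\kappa,\qquad f_t,\ \xi_t(\cdot,y)-1\in\F_\X,\qquad g_t,\ \xi_t(x,\cdot)-1\in\F_\Y.
\label{eq:balls}
\end{equation}
By Fact \ref{f:donsker},
\[
\delta_n:=\max\big\{\|\hat\mu-\mu\|_{\F_\X},\,\|\hat\nu-\nu\|_{\F_\Y}\big\}=O_p(n^{-1/2}).
\]
We may therefore work on the event $\{\delta_n\le\min(\kappa/3,n^{-1/4})\}$, whose probability tends to one.
Let $a_t$, $b_t$, and $m_t$ be the errors \eqref{eq:errors} of $\xi_t$ at $(\alpha,\beta)=(\hat\mu,\hat\nu)$.

\textbf{Step 1: row and column errors.}
By \eqref{eq:system},
\[
a_t(x)=(\hat\nu-\nu)\big(\xi_t(x,\cdot)-1\big),\qquad b_t(y)=(\hat\mu-\mu)\big(\xi_t(\cdot,y)-1\big),
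\]
so \eqref{eq:balls} gives $\|a_t\|_\infty\le\delta_n$ and $\|b_t\|_\infty\le\delta_n$.
Proposition \ref{prop:bound} then yields, for all $t\in T$,
\begin{equation}
\big|S_{h_t}(\hat\mu,\hat\nu)-S_{h_t}(\mu,\nu)-(\hat\mu-\mu)f_t-(\hat\nu-\nu)g_t\big|\le|m_t|+9\delta_n^2/\kappa.
\label{eq:remainder}
\end{equation}

\textbf{Step 2: mass error.}
The function $a_t=n^{-1}\sum_{j=1}^n\big(\xi_t(\cdot,Y_j)-1\big)$ is an average of elements of the convex set $\F_\X$, each of which has $\mu$-mean zero by \eqref{eq:system}.
Hence $a_t\in\F_\X$ and $m_t=\hat\mu a_t=(\hat\mu-\mu)a_t$.
Since $\|a_t\|_\infty\le n^{-1/4}$, \eqref{eq:equicontinuity} gives
\[
\sup_{t\in T}|m_t|\le\sup\big\{|(\hat\mu-\mu)v|:\ v\in\F_\X,\ \|v\|_\infty\le n^{-1/4}\big\}=o_p(n^{-1/2}).
\]
Multiplying \eqref{eq:remainder} by $\varepsilon\sqrt n$ proves (i).

\textbf{Step 3: the limit.}
By Fact \ref{f:donsker} and independence of the samples, the pair $\sqrt n(\hat\mu-\mu,\hat\nu-\nu)$ converges weakly in $\ell^\infty(\F_\X)\times\ell^\infty(\F_\Y)$ to $(\G_\mu,\G_\nu)$ with independent components.
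The map that sends $(z,w)$ to the function $t\mapsto\varepsilon z(f_t)+\varepsilon w(g_t)$ is bounded and linear from this space into $\ell^\infty(T)$.
The continuous mapping theorem, part (i), and Slutsky's lemma give $Z_n\weakto\G_\varepsilon$, where
\[
\G_\varepsilon(t):=\varepsilon\,\G_\mu(f_t)+\varepsilon\,\G_\nu(g_t).
\]
This process is tight, centered, and Gaussian with the stated covariance, which proves (ii).

\textbf{Step 4: continuous paths.}
Since $T$ is compact, $C(T)$ is a closed subspace of $\ell^\infty(T)$.
If every $Z_n$ lies in $C(T)$, then $\G_\varepsilon\in C(T)$ almost surely by the portmanteau theorem, and the convergence holds in this subspace \citep[Theorems 1.3.4 and 1.3.10]{vdVW}.

Suppose now that $\phi$ is continuous in $\theta$, and let $t_\ell\to t$.
Then $h_{t_\ell}\to h_t$ pointwise.
The convergence is uniform because these functions share a Lipschitz constant on the compact convex set $\X\times\Y$.
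By the definition of $S_h$, we have $|S_{h_{t_\ell}}(\alpha,\beta)-S_{h_t}(\alpha,\beta)|\le\|h_{t_\ell}-h_t\|_\infty$ for any marginals $\alpha,\beta$.
Hence $Z_n$ is continuous, which proves (iii). \qed

It remains to justify \eqref{eq:balls}.
The argument is the standard one of \citet{Genevay} and \citet{MNW}.

\begin{proposition}\label{prop:smooth}
Under Assumption \ref{a:main}, the families $\{f_t\}$, $\{g_t\}$, and $\{\xi_t\}$, indexed by $t\in T$, are bounded in $C^s(\X)$, $C^s(\Y)$, and $C^s(\X\times\Y)$, respectively.
Moreover, $\xi_t\ge e^{-4M}$, where $M:=\sup_t\|h_t\|_\infty$.
\end{proposition}

\begin{proof}
The equations \eqref{eq:system} read
\begin{equation}
e^{-f_t(x)}=\int e^{-h_t(x,y)}\,e^{g_t(y)}\,d\nu(y),\qquad
e^{-g_t(y)}=\int e^{-h_t(x,y)}\,e^{f_t(x)}\,d\mu(x).
\label{eq:mixtures}
\end{equation}
Since $\int e^{g_t}\,d\nu=1$, the first equation gives $|f_t|\le M$.
The second then gives $|g_t|\le2M$, and so $\xi_t\ge e^{-4M}$.

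By the chain and product rules, $\exp$ maps bounded subsets of $C^s$ to bounded subsets of $C^s$.
So does $\log$, provided that the functions have a common positive lower bound.
In particular, $\{e^{-h_t}\}$ is bounded in $C^s$.
The measures $e^{g_t}d\nu$ and $e^{f_t}d\mu$ have mass at most $e^M$, so differentiating under the integrals in \eqref{eq:mixtures} shows that $\{e^{-f_t}\}$ and $\{e^{-g_t}\}$ are bounded in $C^s$.
These functions are at least $e^{-2M}$, so taking logarithms bounds $\{f_t\}$ and $\{g_t\}$ in $C^s$.
Exponentiating $f_t(x)+g_t(y)-h_t(x,y)$ then bounds $\{\xi_t\}$.
\end{proof}

\end{document}
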